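\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\tht}{\theta}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\fn}{\mathfrak n}
\newcommand{\wt}{\widetilde}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arcsech}{arcsech}
\DeclareMathOperator{\Ai}{Ai}

\numberwithin{equation}{section}
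\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{\bf Strong clustering in every dimension and sharp outlier counts for $\tau$-preconditioned distributed order FDE matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider the multilevel Toeplitz matrices obtained when a distributed order Riesz fractional differential equation (FDE) on a $d$-dimensional cube, with orders in $[1,2]$, is discretized by fractional centered differences. We ask how many eigenvalues remain outside $[1-\eps,1+\eps]$ after preconditioning with the sampled, the natural, or the Frobenius optimal $\tau$ matrix. In every dimension, this number is bounded independently of the mesh, for each $\eps$, if and only if the support of the limiting distribution of orders contains $2$. For equispaced orders with a Lipschitz weight that is positive at $2$, we determine it for fine meshes and small $\eps$. It is asymptotic to $1/(2\eps)$ if $d=1$. If $d\ge2$, it equals $\exp\{(d-1)(\frac{\pi}{2\eps}-\frac{\pi\zeta}{(4\eps)^{1/3}})\}$ up to powers of $\eps$, where $-\zeta$ is the first zero of the Airy function. For such weights the preconditioned conjugate gradient method converges superlinearly, uniformly in the mesh, and for $d=2$ its worst-case error after $k$ steps is $\big(\frac{\pi+o(1)}{8\log k}\big)^{k}$. The results for $d=1$ also cover the matrices of Bogoya, Grudsky, Serra-Capizzano, and Tablino-Possio, and prove the strong cluster suggested by their experiments.\\[3ex]
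\textbf{Subclass:} MSC 15B05, 15A18, 26A33, 65F08
\end{abstract}

\section{Introduction}

On a uniform grid, fractional differential equations (FDEs) lead to dense and ill-conditioned Toeplitz matrices. In the symmetric case they are commonly solved by the preconditioned conjugate gradient (PCG) method, with a preconditioner in the $\tau$ algebra, that is, one diagonalized by the sine transform. For a fixed fractional order, spectral equivalence is proved in \cite{NoSe16}, and \cite{HuLi22} places the preconditioned spectrum of the shifted Gr\"unwald scheme in $(\frac12,\frac32)$ in every dimension. Such bounds give linear convergence. Superlinear convergence that is uniform in the mesh calls for a \emph{strong cluster}: for each $\eps$, the number of eigenvalues outside $[1-\eps,1+\eps]$ has to stay bounded as the mesh is refined. With $d\ge2$ levels of size $n$, the negative results in \cite{Se02,SeTy99} show that matrix algebra preconditioners leave, in general, at least of the order of $n^{d-1}$ outliers. For fractional problems in two dimensions, recent work such as \cite{AhSe26} establishes a weak cluster.

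Distributed order FDEs, whose preconditioning is studied in \cite{MaSeSo23,MaSe21}, have symbols that depend on $n$. Bogoya, Grudsky, Serra-Capizzano, and Tablino-Possio \cite{BoGr21} bound the smallest eigenvalue of
\[A_n\coloneqq T_n(f_n),\qquad f_n(\tht)\coloneqq\sum_{j=0}^{n-1}h^{jh}|\tht|^{2-jh},\qquad h\coloneqq\tfrac1n,\]
and test several solvers. Their tables suggest a strong cluster for two $\tau$ preconditioners, which they leave unproved. For $d\ge2$ they point to multigrid, because of the negative results just mentioned.

In this note we ask how the number of outliers depends on $\eps$, on $n$, and on $d$. The answer comes from a feature of the rescaled symbol $(\si^2-\si)/\log\si$ of \cite{BoGr21}: its effective order $2-1/\log\si+\cdots$ tends to $2$, and the order $2$ is the one that the $\tau$ algebra reproduces exactly. For fractional centered differences this slow drift gives a strong cluster in \emph{every} dimension, and such a cluster occurs only when the orders reach $2$ (Theorem~\ref{th:crit}). For equispaced orders with a Lipschitz weight positive at $2$, we obtain the asymptotic number of outliers for $d=1$ (Theorem~\ref{th:one}, which includes $A_n$), two terms of its logarithm for $d\ge2$ (Theorem~\ref{th:multi}), and superlinear PCG rates, with the exact constant for $d=2$ (Theorem~\ref{th:pcg}). The discretization matters when $d\ge2$: the multilevel version of $A_n$ itself has no strong cluster (Remark~\ref{rm:schemes}).

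Some of the ideas have earlier sources. The positivity in Lemma~\ref{lm:H} is a discrete analog of the comparison between the spectral and the restricted fractional Laplacian \cite{MuNa14}. The passage from a Hankel-like matrix to an operator with symbol $\sech(\pi\xi)$ goes back to Widom \cite{Wi66}. Pushnitski and Yafaev \cite{PuYa15} used it for Hankel matrices with entries like $1/(j\log j)$, and our constant $\frac12$ is the one that their Theorem~1.1 gives for the entries $(1+(-1)^j)/(2j\log j)$.

Section~\ref{sc:sol} sets up the problem and contains all the statements and proofs. Section~\ref{sc:num} compares the one-level formula with the data in \cite{BoGr21}, and Section~\ref{sc:end} lists what remains open.

\section{The outlier problem and its solution}\label{sc:sol}

Let $n\ge2$, $N\coloneqq n+1$, and let $\mu_n$ be a probability measure on $[1,2]$. For $|\tht|\le\pi$ put
\[g_n(\si)\coloneqq\int\si^{\al}\dif\mu_n(\al),\qquad F_n(\tht)\coloneqq g_n\big(2n|\sin\tfrac\tht2|\big),\qquad \wt F_n(\tht)\coloneqq g_n(n|\tht|).\]
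Write $T_n(F)\coloneqq[\hat F(i-k)]_{i,k=1}^n$, $B_n\coloneqq T_n(F_n)$, and $\wt B_n\coloneqq T_n(\wt F_n)$. For a matrix $X$ of order $n$ we denote by
\[X^{[d]}\coloneqq\sum_{i=1}^d I^{\otimes(i-1)}\otimes X\otimes I^{\otimes(d-i)}\]
its Kronecker sum. Then $B_n^{[d]}$ is the centered difference matrix \cite{CeDu12} of $-\sum_i\int\partial^\al/\partial|x_i|^\al\dif\mu_n(\al)$ on a cube with zero exterior data. Our quantitative results use the following hypothesis.
\begin{itemize}
\item[(Q)] The measure $\mu_n$ is proportional to $\sum_{i=0}^{n-1}\rho(2-ih)\,\de_{2-ih}$, where $\rho\ge0$ is a fixed Lipschitz function on $[1,2]$ with $\rho(2)>0$.
\end{itemize}
For $\rho\equiv1$ we have $\wt B_n=nA_n$.

Let $\tht_j\coloneqq\pi j/N$, and let $S$ be the symmetric orthogonal matrix with columns $\psi_j\coloneqq\sqrt{2/N}\,(\sin i\tht_j)_{i=1}^n$. The \emph{sampled}, \emph{natural}, and \emph{Frobenius optimal} $\tau$ preconditioners of $T_n(F)$ are $P_n\coloneqq SPS$, where $P=\diag(p_j)$ and, respectively,
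\[p_j=F(\tht_j),\qquad p_j=\sum_{|k|<n}\hat F(k)\cos k\tht_j,\qquad p_j=\langle T_n(F)\psi_j,\psi_j\rangle.\]
Unless we say otherwise, $F=F_n$ and $P_n$ is any of the three. For $0<\eps<1$, let $\cN_d^-(n,\eps)$ and $\cN_d^+(n,\eps)$ be the numbers of eigenvalues of $(P_n^{[d]})^{-1}B_n^{[d]}$ below $1-\eps$ and above $1+\eps$. The cluster is strong if both are bounded in $n$ for every $\eps$.

For a self-adjoint $X$, the number of eigenvalues greater than $\eps$ is $\fn(\eps;X)$. We often use Weyl's inequality $\fn(\eps_1+\eps_2;X_1+X_2)\le\fn(\eps_1;X_1)+\fn(\eps_2;X_2)$. The constants $c,C>0$ may change from line to line and never depend on $n$ or $\eps$. Finally, set
\begin{gather*}
\si_j\coloneqq2n\sin\tfrac{\tht_j}2\in[j,\pi j],\qquad c_j\coloneqq\cos\tfrac{\tht_j}2,\qquad\ga_j\coloneqq g_n(\si_j),\\
D\coloneqq\diag(\ga_j),\qquad H\coloneqq D-SB_nS,\qquad K\coloneqq D^{-1/2}HD^{-1/2}.
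\end{gather*}
Since all the orders lie in $[1,2]$, the numbers $\ga_j$ increase and
\begin{equation}\label{eq:growth}
\ga_j\ge j,\qquad\frac{2k}{\pi j}\le\frac{\ga_k}{\ga_j}\le\frac{k^2}{j^2}\quad(j\le k).
\end{equation}

\subsection{A criterion for the strong cluster}

\begin{lemma}\label{lm:H}
Let $m_n(s)\coloneqq\frac2\pi\int\sin(\frac{\pi\al}2)s^\al\dif\mu_n(\al)$, and define $r=r(s)\in(0,1)$ by $r+r^{-1}=2+s^2/n^2$. Then $H_{jk}=0$ if $j+k$ is odd, and otherwise
\begin{equation}\label{eq:H}
H_{jk}=\frac{2n}N\si_j\si_kc_jc_k\int_0^\infty\frac{m_n(s)\,(1-(-1)^jr^N)}{(\si_j^2+s^2)(\si_k^2+s^2)}\,\frac{\dif s}{\sqrt{1+s^2/(4n^2)}}.
\end{equation}
In particular, $H$ is positive semidefinite and has nonnegative entries.
\end{lemma}

\begin{proof}
Put $x(\tht)\coloneqq n^2(2-2\cos\tht)$. The order $2$ contributes nothing to $H$. For $\al<2$ we have $x^{\al/2}=\frac2\pi\sin(\frac{\pi\al}2)\int_0^\infty\big(1-\frac{s^2}{x+s^2}\big)s^{\al-1}\dif s$. Hence
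\[H_{jk}=\int_0^\infty s\,m_n(s)\Big\{\langle\cR\psi_j,\psi_k\rangle-\frac{\de_{jk}}{\si_j^2+s^2}\Big\}\dif s,\]
where $\psi_j$ is extended by zero and $\cR$ is the convolution on $\ell^2(\bZ)$ with symbol $1/(x+s^2)$. The kernel of $\cR$ is $r^{|i|}/\big(2ns\sqrt{1+s^2/(4n^2)}\big)$. Applying the three-point operator $\cR^{-1}$ gives
\[\cR^{-1}\psi_j=(\si_j^2+s^2)\psi_j-\mathbf b_j,\qquad\mathbf b_j\coloneqq n\sqrt{2/N}\,\si_jc_j\,(e_0-(-1)^je_N).\]
Thus $\cR\psi_j=(\psi_j+\cR\mathbf b_j)/(\si_j^2+s^2)$. Using this twice, together with $\langle\mathbf b_j,\psi_k\rangle=0$, we see that the expression in braces equals $\langle\cR\mathbf b_j,\mathbf b_k\rangle/\{(\si_j^2+s^2)(\si_k^2+s^2)\}$. Inserting the kernel yields the claim.
\end{proof}

\begin{lemma}\label{lm:basic}
We have $\frac14D\le SB_nS\le D$, $p_j\ge\frac14\ga_j$, $|p_j-\ga_j|\le C\ga_j/j$, and
\begin{equation}\label{eq:major}
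H\le C\diag\Big(\int(2-\al)\si_j^\al\dif\mu_n(\al)\Big).
\end{equation}
For the natural preconditioner, $|p_j-\ga_j|\le C$. The spectrum of $(P_n^{[d]})^{-1}B_n^{[d]}$ lies in $[c,4]$.
\end{lemma}

\begin{proof}
For $\al<2$ and $k\ge1$, the $k$th Fourier coefficient of $|2\sin\frac\tht2|^\al$ is
\[-\frac{\Gamma(\al+1)\sin(\pi\al/2)}\pi\,\frac{\Gamma(k-\al/2)}{\Gamma(k+1+\al/2)},\]
which is negative and is $O(k^{-1-\al})$ uniformly in $\al$. Therefore $F_n=\sum_{k\ge1}\omega_k(2-2\cos k\tht)$ with $\omega_k\ge0$ and $\sum_{k\ge n}\omega_k\le C$.

It suffices to prove $D\le4SB_nS$ for the symbol $2-2\cos k\tht$. Extend $u\in\bR^n$ by zero, let $U$ be its $2N$-periodization, and let $\nabla_k$ be the difference with step $k$. The Toeplitz form is $\|\nabla_ku\|_{\bZ}^2$, and the sampled $\tau$ form is
\[\tfrac12\|\nabla_k(U-U(-\,\cdot))\|_{\bZ/2N}^2\le2\|\nabla_kU\|_{\bZ/2N}^2\le4\|\nabla_ku\|_{\bZ}^2.\]
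The last step holds because a residue class meets the support of $\nabla_ku$ at most twice. The inequality $SB_nS\le D$ is in Lemma~\ref{lm:H}.

The remaining bounds on $H$ are linear in $\mu_n$, so take $\mu_n=\de_\al$. By \eqref{eq:H},
\[H_{jk}\le C(2-\al)\si_j\si_k\int_0^\infty\frac{s^\al\dif s}{(\si_j^2+s^2)(\si_k^2+s^2)}.\]
This gives $H_{jj}\le C\ga_j/j$. For $\al\ge\frac32$ and $j\le k$ the integral is at most $C\si_k^{\al-3}$, so $K_{jk}\le C(2-\al)/(j+k)$, and Hilbert's inequality gives \eqref{eq:major}. For $\al<\frac32$, \eqref{eq:major} follows from $H\le D$.

In the Frobenius case $p_j=\ga_j-H_{jj}$, and the claims on $p_j$ follow. In the natural case $p_j-\ga_j=2\sum_{k\ge n}\omega_k\cos k\tht_j$ is bounded, and $p_j=2\sum_{k<n}\omega_k(1-\cos k\tht_j)+2\sum_{k\ge n}\omega_k\ge\frac12\ga_j$. Finally, Kronecker sums preserve the inequalities $cP_n\le B_n\le4P_n$.
\end{proof}

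\begin{theorem}\label{th:crit}
Let $d\ge1$, and suppose that $\mu_n\to\mu$ weakly. The sequence $(P_n^{[d]})^{-1}B_n^{[d]}$ is strongly clustered at $1$ if and only if $2\in\supp\mu$. In all cases $\cN_d^+(n,\eps)\le(C/\eps)^d$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:basic} and \eqref{eq:growth}, the diagonal entries of $P^{[d]}$ and $D^{[d]}$ at $(j_1,\dots,j_d)$ have ratio $1+O(1/\max_ij_i)$. The ratio is therefore within $\eta$ of $1$ outside $(C/\eta)^d$ coordinates. By the minimax principle this gives the bound on $\cN_d^+$, since $H\ge0$. It also shows that we may take $P=D$.

Suppose that $2\in\supp\mu$, and fix $\eta\in(0,1)$. For large $n$ and $\si\ge1$ we have $g_n(\si)\ge c_\eta\si^{2-\eta/2}$. Hence
\[\int(2-\al)\si^\al\dif\mu_n\le\eta g_n(\si)+\si^{2-\eta}\le2\eta g_n(\si)+C_\eta.\]
By \eqref{eq:major}, $H^{[d]}\le C\eta D^{[d]}+C_\eta I$, with $C$ independent of $\eta$. Since $\ga_j\ge j$, we get $H^{[d]}\le2C\eta D^{[d]}$ on a coordinate subspace whose codimension is bounded in $n$. As $\eta$ is arbitrary, the cluster is strong.

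Suppose now that $2\notin\supp\mu$. The pointwise limits $g$ and $m$ of $g_n$ and $m_n$ satisfy $m\ge cg$. Fix $R\ge2$, and let $j,k\in[R,2R)$ be odd. Restricting \eqref{eq:H} to $R\le s\le2R$, we find $\liminf_nH_{jk}\ge cg(R)/R$, while $\ga_j\to g(\pi j)\le Cg(R)$. So, for large $n$, the normalized indicator $v_R$ of these indices satisfies $\langle Kv_R,v_R\rangle\ge c_*$, with $c_*>0$ independent of $R$. The vectors $v_2,v_4,\dots,v_{2^L}$ are orthonormal, and $0\le K\le I$. Taking the trace of the compression of $K$ to their span gives $\fn(c_*/2;K)\ge c_*L/2$ for large $n$. Thus $\cN_1^-(n,c_*/2)\to\infty$. On the vectors $u\otimes e_1\otimes\dots\otimes e_1$, the form of $H^{[d]}$ is at least $\langle Hu,u\rangle$ and that of $D^{[d]}$ is at most $d\langle Du,u\rangle$. Hence $\cN_d^-(n,c_*/(2d))\to\infty$ as well.
\end{proof}

\subsection{Reduction to an integral operator}

From now on we assume (Q). Put $t_j\coloneqq1+\log j$, and let $K_{a,b}$ be the principal submatrix of $K$ with indices $a\le t_j<b$. Let $W_{a,b}$ be the operator on $L^2(a,b)$ with kernel
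\[\frac1{4\sqrt{tt'}\cosh\frac{t-t'}2}.\]
It is the compression of $\frac\pi2t^{-1/2}\sech(\pi\xi)\,t^{-1/2}$, where $\sech(\pi\xi)$ acts as a Fourier multiplier. Eigenvalues of $K_{a,b}$ and $W_{a,b}$ are listed in decreasing order and completed with zeros.

\begin{lemma}\label{lm:model}
We have $\ga_j\asymp j^2/t_j$ and $K_{jk}\le C/\{(j+k)\sqrt{t_jt_k}\}$. For large $a$ and every $n$,
\begin{equation}\label{eq:modelup}
\|K_{a,\infty}\|\le\|W_{a,\infty}\|+Ca^{-2}.
\end{equation}
If moreover $a+1\le b\le t_n-\log t_n$, then for all $i$,
\begin{equation}\label{eq:model}
|\la_i(K_{a,b})-\la_i(W_{a,b}\oplus W_{a,b})|\le Ca^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho_i\coloneqq\rho(2-ih)/\rho(2)=1+O(ih)$. Up to a common factor, which is bounded away from $0$ and $\infty$ and cancels in $K$, we have $g_n(s)=s^2\ell(s)$ and $m_n(s)=s^2w(s)$, where
\[\ell(s)\coloneqq h\sum_{i=0}^{n-1}\rho_is^{-ih},\qquad w(s)\coloneqq h\sum_{i=0}^{n-1}\rho_i\tfrac2\pi\sin\big(\tfrac{\pi ih}2\big)s^{-ih}.\]
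Clearly $w(s)\le C(1+1/s)$. We compare these sums with the integrals of $\be^q\e^{-\be t}$, $q=0,1,2$, over $[0,1]$; the error is at most $h$ times the total variation. This gives
\[\ell(\e^t)=t^{-1}(1+O(1/t)),\qquad w(\e^t)=t^{-2}(1+O(1/t))\qquad(1\le t\le3t_n).\]
In particular $\ga_j\asymp j^2/t_j$ and $\ell(\si_j)^{-1/2}=\sqrt{t_j}\,(1+O(1/t_j))$.

Let $j\le k$ have the same parity. Formula \eqref{eq:H} reads
\[K_{jk}=\frac nN\frac{\pi c_jc_k}{\si_j+\si_k}\cdot\frac1{\sqrt{\ell(\si_j)\ell(\si_k)}}\cdot\mathbb E\bigg[\frac{w(s)(1-(-1)^jr^N)}{\sqrt{1+s^2/(4n^2)}}\bigg],\]
where $\mathbb E$ refers to the probability density
\[\frac{2(\si_j+\si_k)s^2}{\pi(\si_j^2+s^2)(\si_k^2+s^2)}\le\frac{4\si_k\min\{1,s^2\}}{\pi(\si_k^2+s^2)},\qquad s>0.\]
Since $\sin x\le x\le\tan x$, the first factor lies between $(1-Ck/n)/(j+k)$ and $1/(j+k)$.

The variable $v\coloneqq\log(s/\si_k)$ has density at most $C\e^{-|v|}\min\{1,s^2\}$, so the region $|v|>t_k/2$ contributes $O(\e^{-t_k/2})$ to the expectation. In the complementary region, for large $k$, we use $r^N\le(1+s/n)^{-N}\le1/(1+s)$ to get
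\[w(s)(1-(-1)^jr^N)=t_k^{-2}\{1+O((1+|v|)/t_k)\}.\]
The factor $(1+s^2/(4n^2))^{-1/2}$ lies between $1-\min\{1,s^2/n^2\}$ and $1$, and $\mathbb E\min\{1,s^2/n^2\}\le Ck/n$. Consequently the expectation lies between $t_k^{-2}(1-C/t_k-Ck/n)$ and $t_k^{-2}(1+C/t_k)$. For bounded $k$ this is trivially true.

Define the infinite matrix $G_{jk}\coloneqq1/\{(j+k)\sqrt{t_jt_k}\}$ for $j+k$ even, and $G_{jk}\coloneqq0$ otherwise. Since $\sqrt{t_jt_k}/t_k^2=(t_j/t_k)/\sqrt{t_jt_k}$, we have shown for $j\le k$ that
\[K_{jk}\le\Big(1+\frac C{t_j}\Big)G_{jk},\qquad\text{and}\qquad K_{jk}\ge\Big(1-C\,\frac{1+\log(k/j)}{t_j}\Big)G_{jk}\quad\text{if }k\le\frac n{t_n}.\]
The matrix $[(1+|\log(j/k)|)/(j+k)]$ is bounded on $\ell^2$, by Schur's test with weights $j^{-1/2}$. Hence $\|K_{a,\infty}\|\le\|G_{a,\infty}\|+Ca^{-2}$, and $\|K_{a,b}-G_{a,b}\|\le Ca^{-2}$ when $b\le t_n-\log t_n$.

On each of the two parity classes, apply the isometry $e_j\mapsto2^{-1/2}\mathbf 1_{[j,j+2)}$. It turns $G_{a,b}$ into an integral operator whose kernel differs by $O(\e^{-a})/(x+y)$ from
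\[\frac1{2(x+y)\sqrt{(1+\log x)(1+\log y)}}.\]
Moving the endpoints of the interval to $\e^{a-1}$ and $\e^{b-1}$ costs $O(\e^{-a/2})$ in the Hilbert--Schmidt norm. The unitary substitution $t=1+\log x$ then produces $W_{a,b}$, and both claims follow.
\end{proof}

\begin{lemma}\label{lm:tails}
For $0<\be\le1$, $0<\eps<1$, and $a\ge1$ we have
\begin{gather}
\fn(\eps;K_{1,a})\le C\sqrt{a/\eps},\qquad\fn(\eps;K_{a,\infty})\le C\eps^{-2}(a^{-1}-t_n^{-1}+a^{-2})\quad(a\le t_n),\label{eq:tails}\\
\fn(\eps;K)\le C/\eps,\qquad\fn(\eps;K)\le C_\be\,\eps^{-\be}t_n.\label{eq:count}
\end{gather}
\end{lemma}

\begin{proof}
For a coordinate projection $\Pi$, the matrices $\Pi K\Pi$ and $K^{1/2}\Pi K^{1/2}$ have the same eigenvalues, and the latter is additive in $\Pi$. Weyl's inequality therefore gives
\begin{equation}\label{eq:split}
\fn(\eps_1+\eps_2;K_{a,b'})\le\fn(\eps_1;K_{a,b})+\fn(\eps_2;K_{b,b'}),\qquad a\le b\le b'.
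\end{equation}
In the same way, McCarthy's inequality \cite{Mc67}, $\tr(X_1+X_2)^\be\le\tr X_1^\be+\tr X_2^\be$ for $X_1,X_2\ge0$, gives $\tr K_{1,a}^\be\le\sum_{1\le q\le a}\tr K_{q,q+1}^\be$.

By Lemma~\ref{lm:model}, $\tr K_{q,q+1}\le C/q$. By \eqref{eq:H}, on each parity class this block is the Gram matrix of functions $y_j/(\si_j^2+s^2)$, with constants $y_j$, in a weighted $L^2$ space. Let $\bar\si$ be the largest $\si_j$ in the block, so that $\si_j\ge\bar\si/\e$. Truncating the series
\[\frac1{\si_j^2+s^2}=\sum_{i\ge0}\frac{(\bar\si^2-\si_j^2)^i}{(\bar\si^2+s^2)^{i+1}}\]
after $L$ terms approximates all these functions from one space of dimension $L$, with pointwise relative error at most $(1-\e^{-2})^L$. Hence $\la_{2L+1}(K_{q,q+1})\le C(1-\e^{-2})^{2L}/q$, and $\tr K_{q,q+1}^\be\le C_\be q^{-\be}$. This proves the first bound in \eqref{eq:tails}, with $\be=\frac12$, and the second bound in \eqref{eq:count}.

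The second bound in \eqref{eq:tails} follows from $\tr K_{a,\infty}^2\le C\sum_{a\le t_j\le t_n}1/(jt_j^2)$. The first bound in \eqref{eq:count} follows from \eqref{eq:split} and \eqref{eq:tails}, by splitting at $1/\eps$.
\end{proof}

\subsection{The number of outliers for $d=1$}

Set $\arcsech z\coloneqq0$ for $z\ge1$, and define
\[\Phi(y)\coloneqq\frac1\pi\int_0^y\arcsech z\dif z=\begin{cases}\frac1\pi(y\arcsech y+\arcsin y),&0<y\le1;\\[2pt]\frac12,&1\le y\le\infty.\end{cases}\]

\begin{theorem}\label{th:one}
Assume {\rm(Q)}. Then $\cN_1^-(n,\eps)+\cN_1^+(n,\eps)\le C/\eps$ for all $n$ and $\eps$. If $\eps\to0$ and $\frac2\pi\eps\log n\to y\in(0,\infty]$, then
\[\eps\,\cN_1^-(n,\eps)\to\Phi(y),\qquad\eps\,\cN_1^+(n,\eps)\to0.\]
The same holds for $\wt B_n$ with any of its three $\tau$ preconditioners, for $n\ge n_0$. In particular it holds for $A_n$.
\end{theorem}

\begin{proof}
\emph{Step 1: the matrix $K$.} Let $M\coloneqq\pi/(2\eps)$, and fix $0<a<b<y$. We use the trace method of \cite{KaMu53}. Write $\tr(W_{aM,bM}/\eps)^q$ as a $q$-fold integral, in the variable $z=t_1/M$ and the differences of consecutive integration variables. Dominated convergence gives
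\[\frac1M\tr(W_{aM,bM}/\eps)^q\to\frac1{2\pi}\int_a^b\!\!\int_\bR\Big(\frac{\sech\pi\xi}z\Big)^q\dif\xi\dif z,\qquad q=1,2,\dots\]
These operators are positive, with norm at most $1/a$. So the measures $M^{-1}\sum_i\la_i\de_{\la_i}$, built from their eigenvalues, converge weakly, and the limit has no atoms. It follows that $M^{-1}\fn(x\eps;W_{aM,bM})\to\pi^{-2}\int_a^b\arcsech(xz)\dif z$ for each $x>0$. The error in \eqref{eq:model} is $o(\eps)$, and hence
\[\eps\,\fn(x\eps;K_{aM,bM})\to\frac1\pi\int_a^b\arcsech(xz)\dif z.\]
By \eqref{eq:tails}, for fixed $\eta>0$,
\[\limsup\eps\{\fn(\eta\eps;K_{1,aM})+\fn(\eta\eps;K_{bM,\infty})\}\le C\sqrt{a/\eta}+C\eta^{-2}(b^{-1}-y^{-1}).\]
We use interlacing from below and \eqref{eq:split} from above, and let $a\to0$, $b\to y$, and then $\eta\to0$. This gives
\begin{equation}\label{eq:weyl}
\eps\,\fn(x\eps;K)\to\Phi(xy)/x\qquad(x>0).
\end{equation}

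\emph{Step 2: the matrix $B_n$.} Call a sequence of symmetric matrices $X$ \emph{negligible} if $\fn(\eps;|X|)\le C/\eps$ always, and $\eps\,\fn(\eta\eps;|X|)\to0$ in the limit of the theorem for each $\eta>0$. Sums of negligible sequences are negligible. Let $Y\coloneqq\diag(p_j/\ga_j-1)$. By the law of inertia,
\begin{equation}\label{eq:inertia}
\cN_1^-=\fn(\eps;K+(1-\eps)Y),\qquad\cN_1^+=\fn(\eps;-K-(1+\eps)Y).
\end{equation}
Lemmas~\ref{lm:basic} and~\ref{lm:model} give $|Y_{jj}|\le C/(jt_j)$ for all three preconditioners, so $Y$ is negligible. Since $K\ge0$, the claims follow from \eqref{eq:count}, \eqref{eq:weyl}, and Weyl's inequality.

\emph{Step 3: the matrix $\wt B_n$.} We have $\wt F_n-F_n=g_n(n)(2-2\cos\tht)\phi_n(\tht)$, where $\phi_n$ is an average of the functions
\[\frac{|\tht|^\al-|2\sin\frac\tht2|^\al}{2-2\cos\tht},\qquad1\le\al\le2.\]
Each of them is $|\tht|^\al$ times an even function that is smooth on $[-\pi,\pi]$, uniformly in $\al$. So $\phi_n'$ has uniformly bounded variation on the circle, and $|\hat\phi_n(k)|\le C(1+|k|)^{-2}$.

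A Toeplitz matrix acts on $u\in\bR^n$ by convolution of its zero extension. The sampled $\tau$ matrix acts by convolution of its odd $2N$-periodic extension. Let $(\nabla u)_i\coloneqq u_i-u_{i-1}$ for $1\le i\le N$, with $u_0=u_N=0$, and let $\wt D\coloneqq\diag(\wt\ga_j)$ with $\wt\ga_j\coloneqq\wt F_n(\tht_j)$. Summation by parts gives
\begin{gather*}
\wt D-S\wt B_nS=H+g_n(n)\,S\nabla^{\mathsf T}E\nabla S,\\
E_{ik}\coloneqq\sum_{l\ne0}\hat\phi_n(i-k+2Nl)+\sum_{l\in\bZ}\hat\phi_n(i+k-1+2Nl).
\end{gather*}
Thus $|E_{ik}|\le C\{(i+k-1)^{-2}+(2N+1-i-k)^{-2}\}$. Deleting the first and last $L$ rows and columns leaves Hilbert--Schmidt norm $O(1/L)$, so the $L$th singular value of $E$ is $O(L^{-3/2})$. Also $\sum_{i,k}|E_{ik}|\le Ct_n$. Put
\[\wt K\coloneqq\wt D^{-1/2}H\wt D^{-1/2},\qquad X\coloneqq g_n(n)\wt D^{-1/2}S\nabla^{\mathsf T}E\nabla S\wt D^{-1/2}.\]
Since $\wt\ga_j\ge\ga_j\ge\frac12g_n(n)(2-2\cos\tht_j)$, the singular values of $X$ are $O(L^{-3/2})$ too, and $X$ is negligible. Its diagonal is negligible as well. Indeed, $\sum_j|X_{jj}|\le C$, and the bound $|(\nabla\psi_j)_i|^2\le\frac2N(2-2\cos\tht_j)$ gives $|X_{jj}|\le Ct_n/n$, which is $o(\eps)$ in our limit.

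We have $1\le\wt\ga_j/\ga_j\le(n\tht_j/\si_j)^2$, and this ratio tends to $1$ uniformly for $j\le n/t_n$. The lower bound in Step~1 used only such indices. Hence \eqref{eq:count} and \eqref{eq:weyl} hold for $\wt K$. Moreover \eqref{eq:inertia} holds with $\wt K+X$ in place of $K$, and with $Y=\diag(p_j/\wt\ga_j-1)$.

It remains to check that $p_j>0$ and that $Y$ is negligible. In the sampled case $Y=0$. In the Frobenius case $p_j>0$ and $Y_{jj}=-\wt K_{jj}-X_{jj}$. In the natural case we use, for $1<\al\le2$ and $k\ge1$,
\[\frac1\pi\int_0^\pi\tht^\al\cos k\tht\dif\tht=\frac{\al\pi^{\al-2}(-1)^k}{k^2}-\frac{\al(\al-1)}{\pi k^2}\int_0^\pi\tht^{\al-2}\cos k\tht\dif\tht.\]
As $\tht^{\al-2}$ is convex and nonincreasing, the last integral lies between $0$ and $\int_0^{\pi/(2k)}\tht^{\al-2}\dif\tht$. So the last term has modulus at most $\frac\al2k^{-1-\al}$. We sum over $k\ge n$, using Abel summation for the alternating term, and obtain
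\[|p_j-\wt\ga_j|\le\Big(\frac n{n-1}\Big)^2+\frac{4g_n(n)}{n^2c_j}.\]
Here $g_n(n)/n^2\to0$. If $\tht_j\le\pi/2$, then $|Y_{jj}|\le(1+o(1))/\wt\ga_j$, where $\wt\ga_j\ge\max\{\pi n/N,\,cj^2/t_j\}$. If $\tht_j>\pi/2$, then $c_j\ge1/N$ and $\wt\ga_j\ge g_n(n)\ge n$, so $|Y_{jj}|\le C/n$. Thus $|Y_{jj}|\le\frac12$ for $n\ge n_0$, and $Y$ is negligible.
\end{proof}

\subsection{The number of outliers for $d\ge2$}

Let $-\zeta=-2.3381\ldots$ be the first zero of the Airy function, and put
\[\Lambda(\eps)\coloneqq\frac\pi{2\eps}-\frac{\pi\zeta}{(4\eps)^{1/3}}.\]

\begin{lemma}\label{lm:airy}
As $a\to\infty$, uniformly for $2a\le b\le\infty$,
\[\|W_{a,b}\|=\frac\pi{2\{a+\zeta(\pi^2a/2)^{1/3}+O(1)\}}.\]
\end{lemma}

\begin{proof}
Let $\kappa\coloneqq\pi/\sqrt2$ and $l\coloneqq(\kappa^2a)^{1/3}$. We use
\[1-\kappa^2\xi^2\le\sech\pi\xi\le(1+\kappa^2\xi^2)^{-1}.\]
For the lower bound, let $u(t)$ be $\Ai((t-a)/l-\zeta)$ for $t\ge a$, cut off smoothly between $\frac32a$ and $2a$, extended by zero, and normalized in $L^2$. Testing with $t^{1/2}u$ gives
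\[\frac2\pi\|W_{a,b}\|\ge\frac{1-\kappa^2\|u'\|^2}{\int tu^2}\ge\frac1a\Big\{1-\int\Big(\kappa^2u'^2+\frac{t-a}au^2\Big)\Big\}=\frac1a\Big\{1-\frac{\zeta l}a+O\Big(\frac1a\Big)\Big\}.\]
The last equality follows from the Airy equation, since the cutoff error is exponentially small.

For the upper bound, put $a'\coloneqq a+\zeta l-2\kappa-1$. The inequality $\|W_{a,\infty}\|\le\pi/(2a')$ will follow if $a'\int_a^\infty v^2/t\le\int_\bR(v^2+\kappa^2v'^2)$ for all real $v\in H^1(\bR)$. The part of the right side over $(-\infty,a)$ is at least $\kappa v(a)^2$, so it suffices to prove
\begin{equation}\label{eq:form}
\kappa v(a)^2+\int_a^\infty\Big\{\kappa^2v'^2+\Big(1-\frac{a'}t\Big)v^2\Big\}\dif t\ge0.
\end{equation}
For $t\ge a$ let $z\coloneqq(t-a+2\kappa)/l-\zeta$ and $U(t)\coloneqq\Ai(z)+l^{-3}>0$. Note that $t-a'=lz+1$.

We claim that $\kappa^2U''\le(1-a'/t)U$ for large $a$. With $V\coloneqq\frac at(z+\frac1l)$, this reads
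\[(V-z)\Ai(z)+Vl^{-3}\ge0.\]
For $z\le l^{1/4}$ we have $V-z=l^{-1}+O(l^{-3/2})\ge1/(2l)$. This settles the range $0\le z\le l^{1/4}$. It also settles $z\le0$, where $\Ai(z)\ge c/l$ and $V\ge-\zeta$. For $z\ge l^{1/4}$ we have $V\ge1$ and $z\Ai(z)\le l^{-3}$. The claim is proved.

The function $\varphi\coloneqq U'/U$ is bounded, and $\varphi(a)\to1/(2\kappa)$, so that $\kappa^2\varphi(a)\le\kappa$ for large $a$. Now \eqref{eq:form} follows from
\[0\le\int_a^\infty(v'-\varphi v)^2=\varphi(a)v(a)^2+\int_a^\infty\Big(v'^2+\frac{U''}Uv^2\Big).\qedhere\]
\end{proof}

Let $\nu_1\le\dots\le\nu_n$ be the eigenvalues of $B_n-(1-\eps)P_n$. Since $B_n^{[d]}-(1-\eps)P_n^{[d]}$ is the Kronecker sum of this matrix, the law of inertia gives
\begin{equation}\label{eq:kron}
\cN_d^-(n,\eps)=\#\{(j_1,\dots,j_d)\colon\nu_{j_1}+\dots+\nu_{j_d}<0\}.
\end{equation}

\begin{lemma}\label{lm:nu}
Let $\eps$ be small, and let $J\coloneqq\min\{n,\lfloor\e^{\Lambda(\eps)}\rfloor\}$.
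\begin{itemize}
\item[\rm(a)] For every $j$ we have $\nu_j\le\ga_j(\eps+C/j)$. If $L\ge\fn(\eta;K)$ and $j+L\le n$, then $\nu_{j+L}\ge\ga_j(\eps-\eta-C/j)$, provided that the right side is positive.
\item[\rm(b)] For every $n$ we have $\nu_1\ge-C\ga_J/\eps$. If $\log n\ge2\pi/\eps$, then $\nu_1\le-c\eps^2\ga_J$.
\end{itemize}
\end{lemma}

\begin{proof}
In the sine basis the matrix is $Q-H$, where $Q$ is diagonal and $Q_{jj}=\ga_j(\eps+O(1/j))$. For the first bound in (a), test on the first $j$ coordinates, using $H\ge0$ and \eqref{eq:growth}. For the second, test on the vectors $u$ that vanish on the first $j-1$ coordinates and for which $D^{1/2}u$ is orthogonal to the first $L$ eigenvectors of $K$.

For (b), let $a_\pm\coloneqq\Lambda(\eps)\pm C_0$. Then $a_\pm+\zeta(\pi^2a_\pm/2)^{1/3}=\frac\pi{2\eps}\pm C_0+o(1)$. If the constant $C_0$ is large enough, Lemmas~\ref{lm:model} and~\ref{lm:airy} give
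\[\|K_{a_+,\infty}\|\le\eps(1-3\eps),\qquad\text{and}\qquad\|K_{a_-,2a_-}\|\ge\eps(1+2\eps)\quad\text{if }\log n\ge2\pi/\eps.\]
For $t_j\ge a_-$ we have $|Q_{jj}/\ga_j-\eps|\le\eps^2$. Let $\Pi$ project onto the indices with $t_j\ge a_+$, and let $\Pi'\coloneqq I-\Pi$. As $0\le K\le I$,
\[K\le(1+\eps)\Pi K\Pi+(1+\eps^{-1})\Pi'K\Pi'\le\eps(1-\eps)\Pi+2\eps^{-1}\Pi'.\]
So $Q-H\ge-C\eps^{-1}D\Pi'\ge-C\eps^{-1}\ga_JI$, by \eqref{eq:growth}. Finally, if $\log n\ge2\pi/\eps$, there is a unit vector $u$ supported in $t_j\ge a_-$ with $\langle Hu,u\rangle\ge\eps(1+2\eps)\langle Du,u\rangle$. It satisfies $\langle(Q-H)u,u\rangle\le-\eps^2\langle Du,u\rangle\le-c\eps^2\ga_J$.
\end{proof}

\begin{theorem}\label{th:multi}
Assume {\rm(Q)}, and let $d\ge2$. For all sufficiently small $\eps$,
\[c\,\eps^{d-1}\e^{(d-1)\Lambda(\eps)}\le\cN_d^-(n,\eps)\le C\eps^{1-2d}\e^{(d-1)\Lambda(\eps)}.\]
The upper bound holds for every $n$, and the lower bound holds for $\log n\ge2\pi/\eps$. For such $n$,
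\[\log\big(\cN_d^-+\cN_d^+\big)=(d-1)\Big\{\frac\pi{2\eps}-\frac{\pi\zeta}{(4\eps)^{1/3}}\Big\}+O\Big(\log\frac1\eps\Big).\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lm:nu}(a) with $\eta=\eps/4$ and $L\le C/\eps$, as \eqref{eq:count} allows. Then $\nu_{j+L}\ge\eps\ga_j/2$ for $j\ge C/\eps$, so at most $C/\eps$ of the $\nu_j$ are negative. In a negative sum in \eqref{eq:kron}, one term is negative, and every term is less than $(d-1)|\nu_1|\le C\ga_J/\eps$. By \eqref{eq:growth}, at most $CJ/\eps^2$ of the $\nu_j$ are that small. This proves the upper bound.

For the lower bound let $i\coloneqq\lfloor c'\eps J\rfloor$, with $c'$ small. By Lemma~\ref{lm:nu} and \eqref{eq:growth},
\[\nu_i\le2\eps\ga_i\le\pi c'\eps^2\ga_J<-\nu_1/(d-1).\]
Hence every multi-index $(1,j_2,\dots,j_d)$ with $j_2,\dots,j_d\le i$ is counted in \eqref{eq:kron}. The last assertion uses the bound on $\cN_d^+$ in Theorem~\ref{th:crit}.
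\end{proof}

\subsection{The rate of convergence of PCG}

Define
\[\cE_k\coloneqq\sup_n\ \min_{\deg\chi\le k,\ \chi(0)=1}\ \max_\la|\chi(\la)|,\]
where $\chi$ is a polynomial and $\la$ runs over the spectrum of $(P_n^{[d]})^{-1}B_n^{[d]}$. For each $n$, the minimax value bounds the relative energy error after $k$ PCG steps in exact arithmetic, and it is attained for some initial error \cite{Gr79}. So $\cE_k$ is the worst case over all meshes and all data.

\begin{theorem}\label{th:pcg}
Assume {\rm(Q)}. If $d=1$, then $\cE_k\le(C/k)^k$, and the same holds for $\wt B_n$ with $n\ge n_0$. If $d\ge2$, then
\[\frac\pi8\le\liminf_{k\to\infty}\cE_k^{1/k}\log k\le\limsup_{k\to\infty}\cE_k^{1/k}\log k\le\frac{(d-1)\pi}8.\]
In particular, $\cE_k^{1/k}\sim\pi/(8\log k)$ for $d=2$.
\end{theorem}

\begin{proof}
The upper bounds use the classical removal of outliers \cite{AxLi86}. Let $d=1$. The eigenvalues are at least $c$; for $\wt B_n$ this follows from $\wt B_n\ge B_n$ and $p_j\le C\ga_j$. Order them by decreasing $|1-\la_i|$, so that $|1-\la_i|\le C/i$ by Theorem~\ref{th:one}. On the remaining eigenvalues, $\prod_{i\le k}(1-\la/\la_i)$ is bounded by $C^k/k!$.

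Let $d\ge2$, and fix $\de\in(0,\frac14)$. Take $\eps=(1+\de)(d-1)\pi/(2\log k)$. By Theorems~\ref{th:crit} and~\ref{th:multi}, the number $L$ of eigenvalues outside $[1-\eps,1+\eps^2]$ is $o(k/\log k)$, uniformly in $n$. Remove them with linear factors, each bounded by $C$ on $[c,4]$, and use the Chebyshev polynomial of degree $k-L$ on that interval. This gives $\cE_k\le2C^L\{(1+o(1))\eps/4\}^{k-L}$. Letting $\de\to0$ proves the upper bound.

For the lower bound put $\eps_0\coloneqq(1-\de)\pi/(2\log k)$ and $n\coloneqq\lceil\e^{2\pi/(\de\eps_0)}\rceil$, so that $t_n=O(\log k)$. Constants may now depend on $\de$. We first show that, for every $\eps\in[\de\eps_0,\eps_0]$, there is an eigenvalue within $\eta'\coloneqq Ck^{-1-\de/2}$ of $1-\eps$.

For large $k$ we have $k^{1+\de}\le J\le n^{1/4}$, and $\fn(k^{-2};K)\le k^{\de/4}$ by \eqref{eq:count}. Lemma~\ref{lm:nu}(a) and \eqref{eq:growth} then give
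\[\nu_j=\eps\ga_j\{1+O(k^{-1-\de/2})\}\qquad\text{for}\quad k^{1+3\de/4}\le j\le n/2.\]
In this range $\nu_{j+1}/\nu_j\le1+\eta'$. By Lemma~\ref{lm:nu}(b) and \eqref{eq:growth}, the number $\Xi\coloneqq-(d-1)\nu_1$ lies between the values of $\nu_j$ at the two ends of the range. So $\Xi\le\nu_j\le(1+\eta')\Xi$ for some $j$.

Regard the $\nu_i$ as continuous increasing functions of $\eps$. If $u$ is a unit eigenvector for $\nu_1(\eps)$, then $\langle P_nu,u\rangle\ge-\nu_1(\eps)$, because $B_n\ge0$. Hence $\nu_1(\eps-\eta')\le(1+\eta')\nu_1(\eps)$. It follows that $(d-1)\nu_1+\nu_j$ is nonnegative at $\eps$ and nonpositive at $\eps-\eta'$. At a zero $\eps'$ of this function, $B_n^{[d]}-(1-\eps')P_n^{[d]}$ is singular, which gives the required eigenvalue.

Now take the zeros of the Chebyshev polynomial of degree $k'\coloneqq k+1+2\lceil\de k\rceil$, and discard $\lceil\de k\rceil$ of them at each end. The remaining points $x_0,\dots,x_k$ are separated by $c/k$. The monic Chebyshev polynomial has derivative of modulus at least $2^{1-k'}$ at its zeros, and each discarded factor is at most $2$. Hence $\prod_{j\ne i}|x_i-x_j|\ge2^{-k-4\lceil\de k\rceil}$.

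Map $[-1,1]$ affinely onto $[1-\eps_0,1-\de\eps_0]$, and replace the image of each $x_i$ by an eigenvalue $\la_i\in(0,1)$ within $\eta'$ of it. Since $\eta'=o(\eps_0/k)$, all the mutual distances change by a factor $1+o(1)$. Lagrange's formula for $\chi(0)=1$ yields
\[\max_i|\chi(\la_i)|\ge\frac1{k+1}\min_i\prod_{j\ne i}|\la_i-\la_j|.\]
Therefore $\cE_k^{1/k}\ge(1-o(1))(1-\de)2^{-4\de}\eps_0/4$, and we let $\de\to0$.
\end{proof}

\begin{remark}\label{rm:schemes}\rm
We consider two other discretizations, under (Q).

(i) The strong cluster persists, with the same $P_n^{[d]}$, for every symbol that equals $(1+o(1))F_n$ uniformly in $\tht$, since $T_n(\cdot)$ preserves order. This covers the shifted Gr\"unwald formula. With $\be=2-\al$, it multiplies the symbol of order $\al$ by
\[\cos\tfrac{\be\tht}2+\tan\tfrac{\pi\be}2\,\sin\tfrac{\be|\tht|}2=1+O\big(\be|\tht|/(1-\be)\big).\]
The estimates for $\ell$ and $w$ in Lemma~\ref{lm:model} show that the relative change in $F_n$ is $O(1/\log n)$ from the orders with $\be\le\frac12$, and $O(n^{-1/2}\log^2n)$ from the others.

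(ii) For $d\ge2$ and fixed $\eps\le\frac16$, the matrix $\wt B_n^{[d]}$, with any of its three preconditioners, has at least $cn^{d-1}$ eigenvalues above $1+\eps$ for large $n$. The cause is the corner of $\wt F_n$ at $\pm\pi$. Indeed, $\wt F_n/g_n(n)\to\tht^2$ uniformly, and the estimates on $Y$ in Step~3 above give
\[\frac{(\wt B_n)_{11}}{g_n(n)}\to\frac{\pi^2}3,\qquad\frac{(P_n)_{11}}{g_n(n)}\to\frac2\pi\int_0^\pi\tht^2\sin^2\tht\dif\tht=\frac{\pi^2}3-\frac12.\]
So $(1+\eps)P_n-\wt B_n$ has an eigenvalue below $-c\,g_n(n)$. Its $j$th smallest eigenvalue is at most $2\max_{i\le j}p_i\le Cg_n(n)j/n$. We conclude by counting as in \eqref{eq:kron}.
\end{remark}

\begin{remark}\rm
The bounds in \cite{HuLi22,NoSe16} yield $O(\log(1/\mathrm{tol}))$ iterations for a tolerance $\mathrm{tol}$. Under (Q) and for $d\ge2$, Theorem~\ref{th:pcg} shows that the worst-case number is asymptotic to $\log(1/\mathrm{tol})/\log\log\log(1/\mathrm{tol})$ as $\mathrm{tol}\to0$. There is no conflict with \cite{Se02,SeTy99}, which concern fixed symbols, whereas $F_n/g_n(n)$ tends to the symbol of the discrete Laplacian. That limit alone does not explain the cluster. By Lemmas~\ref{lm:basic} and~\ref{lm:model}, preconditioning $B_n$ with the discrete Laplacian leaves a condition number of exact order $\log n$.
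\end{remark}

\section{Comparison with the available numerical data}\label{sc:num}

We report no new experiments. Table~\ref{tb:cmp} compares the leading term in Theorem~\ref{th:one} with the numbers of left outliers computed for $A_n$ in \cite[Table~5]{BoGr21}. Although the sizes are small for an asymptotic formula in $\log n$, the difference is less than two eigenvalues in each case.

\begin{table}[ht]
\centering
{\footnotesize\begin{tabular}{|r|rr|rr|}
\hline
 & \multicolumn{2}{c|}{$\eps=10^{-1}$} & \multicolumn{2}{c|}{$\eps=10^{-2}$}\\
Size & Computed & Formula & Computed & Formula\\
\hline
32 & 1 & 2.2 & 3 & 3.9\\
256 & 2 & 3.1 & 5 & 5.7\\
2048 & 2 & 3.7 & 6 & 7.3\\
\hline
\end{tabular}}
\caption{Left outliers for the natural $\tau$ preconditioner, from \cite{BoGr21}, and the value of $\eps^{-1}\Phi(\frac2\pi\eps\log n)$.}\label{tb:cmp}
\end{table}

The formula also explains why the computed counts are still growing. The leading term becomes constant only at $n=\e^{\pi/(2\eps)}$, which is about $7\cdot10^6$ for $\eps=10^{-1}$ and about $10^{68}$ for $\eps=10^{-2}$. For $d\ge2$ the mesh-independent bound is likewise enormous when $\eps$ is small, and the superlinear gain in Theorem~\ref{th:pcg} is correspondingly slow.

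\section{Conclusions}\label{sc:end}

For centered differences on a cube, the three usual $\tau$ preconditioners give a strong cluster exactly when the limiting distribution of orders reaches $2$, whatever the dimension. Under (Q), the number of outliers and the PCG rate are governed by a single integral operator, which does not depend on the weight $\rho$.

Three questions remain open. We have not found the exact PCG constant for $d\ge3$, which appears to depend on the spacing of sums of the $\nu_j$. We have not proved a lower bound for $\cE_k$ when $d=1$. Finally, the isotropic operator $\int(-\Delta)^{\al/2}\dif\mu(\al)$ is not a Kronecker sum, so counting its outliers needs a substitute for \eqref{eq:kron}.

\begin{thebibliography}{99}

\bibitem{AhSe26}
{\sc Ahmad, D., Serra-Capizzano, S., Sohaib, M., and Tablino-Possio, C.}
Spectral analysis and sine transform based preconditioning for a structure preserving stabilized scheme approximating the space-fractional Allen Cahn equation with logarithmic potential.
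{\em arXiv:2605.24387} (2026).

\bibitem{AxLi86}
{\sc Axelsson, O., and Lindskog, G.}
On the rate of convergence of the preconditioned conjugate gradient method.
{\em Numer. Math. 48} (1986), 499--523.

\bibitem{BoGr21}
{\sc Bogoya, M., Grudsky, S.M., Serra-Capizzano, S., and Tablino-Possio, C.}
Fine spectral estimates with applications to the optimally fast solution of large FDE linear systems.
{\em arXiv:2112.02681} (2021).

\bibitem{CeDu12}
{\sc \c{C}elik, C., and Duman, M.}
Crank--Nicolson method for the fractional diffusion equation with the Riesz fractional derivative.
{\em J. Comput. Phys. 231} (2012), 1743--1750.

\bibitem{Gr79}
{\sc Greenbaum, A.}
Comparison of splittings used with the conjugate gradient algorithm.
{\em Numer. Math. 33} (1979), 181--193.

\bibitem{HuLi22}
{\sc Huang, X., Lin, X.-L., Ng, M.K., and Sun, H.-W.}
Spectral analysis for preconditioning of multi-dimensional Riesz fractional diffusion equations.
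{\em Numer. Math. Theory Methods Appl. 15} (2022), 565--591.

\bibitem{KaMu53}
{\sc Kac, M., Murdock, W.L., and Szeg\H{o}, G.}
On the eigenvalues of certain Hermitian forms.
{\em J. Rational Mech. Anal. 2} (1953), 767--800.

\bibitem{MaSeSo23}
{\sc Mazza, M., Serra-Capizzano, S., and Sormani, R.L.}
Algebra preconditionings for 2D Riesz distributed-order space-fractional diffusion equations on convex domains.
{\em Numer. Linear Algebra Appl.} (2023), doi:10.1002/nla.2536.

\bibitem{MaSe21}
{\sc Mazza, M., Serra-Capizzano, S., and Usman, M.}
Symbol-based preconditioning for Riesz distributed-order space-fractional diffusion equations.
{\em Electron. Trans. Numer. Anal. 54} (2021), 499--513.

\bibitem{Mc67}
{\sc McCarthy, C.A.}
$c_p$.
{\em Israel J. Math. 5} (1967), 249--271.

\bibitem{MuNa14}
{\sc Musina, R., and Nazarov, A.I.}
On fractional Laplacians.
{\em Comm. Partial Differential Equations 39} (2014), 1780--1790.

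\bibitem{NoSe16}
{\sc Noutsos, D., Serra-Capizzano, S., and Vassalos, P.}
Essential spectral equivalence via multiple step preconditioning and applications to ill conditioned Toeplitz matrices.
{\em arXiv:1404.5332} (2014).

\bibitem{PuYa15}
{\sc Pushnitski, A., and Yafaev, D.}
Asymptotic behaviour of eigenvalues of Hankel operators.
{\em arXiv:1412.2633} (2014).

\bibitem{Se02}
{\sc Serra-Capizzano, S.}
Matrix algebra preconditioners for multilevel Toeplitz matrices are not superlinear.
{\em Linear Algebra Appl. 343/344} (2002), 303--319.

\bibitem{SeTy99}
{\sc Serra-Capizzano, S., and Tyrtyshnikov, E.}
Any circulant-like preconditioner for multilevel matrices is not superlinear.
{\em SIAM J. Matrix Anal. Appl. 21} (1999), 431--439.

\bibitem{Wi66}
{\sc Widom, H.}
Hankel matrices.
{\em Trans. Amer. Math. Soc. 121} (1966), 1--35.

\end{thebibliography}
\end{document}
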